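# Integer hulls approximable as the sum of a polytope and a cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Meyer's theorem, the integer hull of a rational polyhedron is the sum of a polytope and the recession cone. We study when this remains true, up to an arbitrarily small Hausdorff error, for recession cones that are irrational or not polyhedral. Among all pointed solid cones in $\mathbb R^n$, we characterize those for which approximate Motzkin-decomposability passes from a convex set to its integer hull. Almost every linear image of any such pointed solid cone has this property. The truncation error then obeys a Khintchine-type law with exponent $1/(n-1)$, whatever the shape of the cone. For second-order cones the property holds exactly when a quadratic form has no nontrivial integer zero, and the optimal rate $1/r$ singles out the rational forms among these.

## 1 Introduction

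Let $a=(0,0,\tfrac12)$ and consider the translated circular cones
$$C^1=a+\{x\in\mathbb R^3\mid x_1^2+x_2^2\le x_3^2,\ x_3\ge0\},\qquad C^2=a+\{x\in\mathbb R^3\mid x_1^2+x_2^2\le 3x_3^2,\ x_3\ge0\}.$$
Write $C_I=\operatorname{cl}\operatorname{conv}(C\cap\mathbb Z^n)$ for the integer hull of a set $C$. Intersect $C_I^1$ and $C_I^2$ with a ball of radius $r$ and add their recession cones back. For $C_I^2$ the resulting Hausdorff error is of order $1/r$. For $C_I^1$ it does not tend to zero. Since $C^1$ and $C^2$ are affinely equivalent, their shape cannot explain this. The reason is that $y_3^2=y_1^2+y_2^2$ has nonzero integer solutions, while $y_3^2=3y_1^2+3y_2^2$ has none.

In the terminology of Dörfler and Löhne [5], $C_I^2$ is approximately M(otzkin)-decomposable, whereas $C_I^1$ is only hyperbolic. We answer two questions for recession cones that are pointed and solid.

1. For which recession cones does the integer hull inherit approximate M-decomposability?
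2. How fast do the truncations of the integer hull converge?

Both have a direct meaning in integer programming. If $C_I$ is approximately M-decomposable, then finitely many integer points of $C$ contain an $\varepsilon$-optimal solution for every linear objective of norm one that is bounded above on $C$. The second question asks how far out one has to look for these points.

The exact problem is well understood. R. R. Meyer [13] proved that rational polyhedra have polyhedral integer hulls. Dey and Morán [4, Theorem 6] showed that, for a closed convex set with an interior integer point, the convex hull of its integer points is a polyhedron if and only if the set is thin and its recession cone is rational polyhedral. Thinness is equivalent to hyperbolicity. For other cones, research has concentrated on closedness and local structure [4, 14, 15] and on finiteness of the integrality gap [11]. M-decomposable sets [8] also appear in Zhu's work on the Chvátal–Gomory closure [19]. In another direction, [5] shows that hyperbolic sets with a polyhedral recession cone are approximately M-decomposable, which settles the first question for polyhedral cones. To our knowledge, the first question has not been studied for other cones, nor the second for general cones.

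Section 2 collects notation and the results we use. In Section 3 we show that exact M-decomposability of the integer hull fails for almost all translates unless the cone is rational polyhedral. We then answer the first question by two conditions on the faces of the polar cone (Theorem 3.7). Section 4 treats the second question. For a cone in generic position, the error is $o(\psi(r))$ or is generically not $O(\psi(r))$, according to whether $\int^\infty r^{-2}\psi(r)^{1-n}\,dr$ converges or diverges (Theorem 4.5). This test has the form found by Kleinbock and Wadleigh [10] for inhomogeneous approximation along a single direction. Here all boundary directions of the cone must be controlled at once, and it turns out that this costs nothing. Theorem 4.6 treats second-order cones.

## 2 Preliminaries

Throughout, $n\ge2$. We write $|x|$ for the Euclidean norm, $B$ for the unit ball, $d_H$ for the Hausdorff distance, $0^+C$ for the recession cone and $\sigma_C$ for the support function. "Almost every" refers to Lebesgue measure.

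A cone is *proper* if it is closed, convex, pointed and has nonempty interior. We fix a proper cone $K\subseteq\mathbb R^n$ and its polar $D=\{y\mid y\cdot x\le0\text{ for all }x\in K\}$, which is also proper. We further fix $e$ and $u$ with $e+B\subseteq K$ and $u+B\subseteq D$. Then $|e|\ge1$ and
$$|y|\le-e\cdot y\quad(y\in D),\qquad |x|\le-u\cdot x\quad(x\in K).\tag{1}$$

Let $C$ be nonempty, closed and convex with $0^+C=K$. Its *truncation* is $C_r=(C\cap rB)+K$, and its *truncation error* is
$$\tau_C(r)=d_H(C,C_r),$$
with $\tau_C(r)=\infty$ if $C_r$ is empty. The set $C$ is *M-decomposable* if $\tau_C(r)=0$ for large $r$, *approximately M-decomposable* if $\tau_C(r)\to0$, and *hyperbolic* if $C\subseteq\mu B+K$ for some $\mu$. We denote these classes by $\mathcal M(K)\subseteq\mathcal A(K)\subseteq\mathcal H(K)$.

For $C\in\mathcal H(K)$, the function $\sigma_C$ is lower semicontinuous, has domain $D$ and is bounded on bounded subsets of $D$. The error $\tau_C(r)$ is bounded for large $r$. By (1) there is $c_0>0$ with
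$$|x|\le c_0-u\cdot x\qquad(x\in C).\tag{2}$$
For $x\in C$, the ball $x+\sqrt n\,e+\sqrt nB$ lies in $C$ and contains a unit lattice cube that contains its centre. Hence $C+\sqrt n\,e\subseteq C_I\subseteq C$, and so $C_I\in\mathcal H(K)$.

A subspace $R$ is *rational* if it is spanned by integer vectors. In that case the orthogonal projection of $\mathbb Z^n$ onto $R$ is discrete. Moreover, $\mathbb Z^n\cap R^\perp$ is a lattice of full rank in $R^\perp$, and its dual lattice is the orthogonal projection of $\mathbb Z^n$ onto $R^\perp$.

We use four known results.

**Theorem 2.1** ([5, Theorem 3.10]). *A set $C\in\mathcal H(K)$ belongs to $\mathcal A(K)$ if and only if $\sigma_C$ is continuous relative to $D$.*

**Theorem 2.2** (flatness theorem, see [2, Section VII.8]). *There is $\omega=\omega(n)\ge1$ with the following property. Let $\Lambda$ be a lattice of full rank in a nonzero subspace of $\mathbb R^n$. Let $V$ be a closed convex subset of that subspace, with interior points in it, such that $V\cap\Lambda=\emptyset$. Then some nonzero $w$ in the dual lattice satisfies $\sup_V w\cdot x-\inf_V w\cdot x\le\omega$.*

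The theorem is usually stated for compact $V$. The general case follows by exhaustion, because only finitely many dual vectors give width at most $\omega$ on a fixed ball.

**Theorem 2.3** (Siegel, Rogers, Schmidt, see [17]). *Let $E\subseteq\mathbb R^n$ be a Borel set. For almost every $A\in GL_n(\mathbb R)$, the set $E\cap A^{\mathsf T}\mathbb Z^n$ is finite if $\operatorname{vol}E<\infty$ and infinite if $\operatorname{vol}E=\infty$.*

Also, for almost every $A$, the set $A^{\mathsf T}\mathbb Z^n\setminus\{0\}$ avoids any prescribed null set.

**Theorem 2.4.** *Let $q$ be a nondegenerate indefinite quadratic form on $\mathbb R^n$, $n\ge3$. If $q$ is not proportional to a rational form, then $\inf\{|q(w)|\mid w\in\mathbb Z^n\setminus\{0\}\}=0$ (Margulis [12]). If $q$ is rational and $n\ge5$, then $q$ has a nontrivial integer zero (A. Meyer, see [18, Chapter IV]).*

## 3 Approximately M-decomposable integer hulls

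The loss caused by integrality in a direction $y$ depends on the integer vectors parallel to the face of $D$ at $y$.

**Definition 3.1.** For $y\in D$ let
$$Q(y)=\{w\mid y+w\in D,\ y-w\in D\},\qquad L(y)=\bigcup_{t>0}tQ(y),\qquad R(y)=\operatorname{span}\big(L(y)\cap\mathbb Z^n\big).$$

The set $y+Q(y)$ is the Macbeath region of $D$ at $y$. The subspace $L(y)$ is the span of the smallest face of $D$ containing $y$. It equals $F\cap-F$, where $F=\operatorname{cone}(D-y)$ is the convex cone of feasible directions. In particular, $L(y)=\mathbb R^n$ at interior points and $L(y)=\mathbb Ry$ on extreme rays. Clearly
$$|w\cdot x|\le-y\cdot x\qquad(w\in Q(y),\ x\in K).\tag{3}$$
Once $y$ is fixed, $P$ denotes the orthogonal projection onto $R(y)$. Since $Q(y)$ contains a ball of $R(y)$ about the origin, there is $\gamma>0$ with
$$\gamma|Px|\le-y\cdot x\qquad(x\in K).\tag{4}$$

The next lemma says that a point satisfying the integrality constraints in $R(y)$ can be rounded at almost no cost. For a fixed objective this is close to the structure theory of lattice-free convex sets [3]. We need it uniformly for objectives near $y$.

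**Lemma 3.2.** *Let $y_k\to y$ in $D$, $R=R(y)$ and $\eta>0$. For all large $k$ and every $p\in\mathbb Z^n+R^\perp$ there is $z\in\mathbb Z^n\cap(p-\eta e+K)$ with $y_k\cdot z\ge y_k\cdot p-\eta$.*

*Proof.* If $R=\mathbb R^n$, take $z=p$. Otherwise put
$$V_k=\{x\in K-\eta e\mid y_k\cdot x\ge-\eta\}.$$
These sets contain a common ball about the origin.

Suppose the claim fails for infinitely many $k$. For each of them, a translate of $V_k\cap R^\perp$ within $R^\perp$ misses $\mathbb Z^n\cap R^\perp$. Theorem 2.2 gives a nonzero dual lattice vector $w_k$ with $|w_k\cdot x|\le\omega$ on $V_k\cap R^\perp$. The $w_k$ are bounded, so we may assume that they all equal one vector $w\in R^\perp\cap(\mathbb Z^n+R)$.

The Hahn–Banach theorem, applied to the gauge of $V_k$, yields $v_k\in R$ with $(w+v_k)\cdot x\le\omega$ on $V_k$. The $v_k$ are bounded. Since $V_k\supseteq\{x\in K\mid y_k\cdot x\ge-\eta\}$, homogeneity gives
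$$(w+v_k)\cdot x\le-\tfrac{\omega}{\eta}\,y_k\cdot x\qquad(x\in K).$$
This means $y_k+\frac\eta\omega(w+v_k)\in D$. Passing to a limit, we obtain $v\in R$ with $w+v\in F=\operatorname{cone}(D-y)$. As $F$ is a convex cone containing $R$, we have $w\in F$.

The same argument applies to $-w$, so $w\in L(y)$. An integer vector in $w+R$ therefore lies in $L(y)$, and hence in $R$. Thus $w\in R\cap R^\perp=\{0\}$, a contradiction. ∎

Taking $y_k=y$ and letting $\eta\to0$ gives the following.

**Corollary 3.3.** *Let $C\in\mathcal H(K)$ and $y\in D$. Then $\sigma_{C_I}(y)\ge y\cdot p$ for every $p\in\operatorname{int}C\cap(\mathbb Z^n+R(y)^\perp)$. In particular, $\sigma_{C_I}(y)=\sigma_C(y)$ if $R(y)=\{0\}$.*

We first show that exact decompositions are out of reach beyond the classical case.

**Proposition 3.4.** *Suppose $K$ is not rational polyhedral, and let $C\in\mathcal H(K)$. Then $(C+a)_I\notin\mathcal M(K)$ for almost every $a$.*

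*Proof.* If $D$ has an irrational extreme ray, let $y$ be its unit generator. Otherwise $D$ has infinitely many extreme rays, and we let $y=\lim w_k/|w_k|$ for distinct primitive integer generators $w_k$ of such rays. Put $C'=C+a$ and assume $C'_I\in\mathcal M(K)$.

We claim that $\sigma_{C'_I}(y)=\sigma_{C'}(y)$. In the first case $R(y)=\{0\}$ and Corollary 3.3 applies. In the second case $\mathbb Z^n+R(w_k)^\perp=\{x\mid w_k\cdot x\in\mathbb Z\}$, so the corollary gives $\sigma_{C'_I}(w_k)\ge\sigma_{C'}(w_k)-1$. Divide by $|w_k|\to\infty$ and use the continuity of $\sigma_{C_I'}$ and the lower semicontinuity of $\sigma_{C'}$.

Since $C'_I$ is M-decomposable and contains no line, $\sigma_{C'_I}(y)$ is attained at an extreme point. All extreme points of $C_I'$ are integer. Indeed, they are limits of exposed points [16, Theorem 18.6]. An exposing vector must lie in $\operatorname{int}D$, so it has compact upper level sets on $C'$ and attains its maximum over $C'_I$ at an integer point.

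Thus $\sigma_C(y)+a\cdot y$ lies in the countable set $y\cdot\mathbb Z^n$. This confines $a$ to a null set. ∎

**Definition 3.5.** The cone $D$ is *conical* at $y\in D$ if there is $\delta>0$ such that $y+\delta(y'-y)/|y'-y|\in D$ for all $y'\in D\setminus\{y\}$. We consider two conditions on $K$.

**(I)** Every $y\in D$ satisfies $R(y)\subseteq R(y')$ for all $y'\in D$ sufficiently close to $y$.

**(II)** $D$ is conical at every $y\in D$ with $R(y)\cap D\ne\{0\}$.

The link between conical points and continuity of convex functions goes back to Gale, Klee and Rockafellar [7] and Howe [9]. We need only its easy direction. If $D$ is conical at $y$, each nearby $y'\in D$ can be written as $(1-\lambda)y+\lambda s$ with $s\in D$, $|s-y|=\delta$ and $\lambda=|y'-y|/\delta$. By convexity and local boundedness, the support function of any set in $\mathcal H(K)$ is then upper semicontinuous, and hence continuous, at $y$ relative to $D$.

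At the other points we use the following lemma.

**Lemma 3.6.** *Assume (I). Let $C\in\mathcal A(K)$, $y\in D$ and $R=R(y)$. Suppose that every affine subspace $z+R^\perp$, $z\in\mathbb Z^n$, that meets $C$ also meets $\operatorname{int}C$. Then $\sigma_{C_I}$ is continuous at $y$ relative to $D$.*

*Proof.* We first show that, if $v\in R$, $y+v\in D$ and $0<\lambda<1$, then
$$y'+\lambda v\in D\quad\text{for all }y'\in D\text{ close to }y.\tag{5}$$
For $0\le t\le\lambda$ we have $Q(y+tv)\supseteq(1-t)Q(y)$. So the segment $[y,y+\lambda v]$ lies in the set $\{s\in D\mid R\subseteq R(s)\}$. By (I) this set is relatively open, so it contains all points of $D$ within some distance $\delta>0$ of the segment. Let $y'\in D$ with $|y'-y|\le\delta$, and take the largest $t\in[0,\lambda]$ with $y'+tv\in D$. Then $v\in L(y'+tv)$, which forces $t=\lambda$. This proves (5).

Suppose that $\sigma_{C_I}$ is not upper semicontinuous at $y$. Then there are $\varepsilon>0$, $y_k\to y$ in $D$ and $z_k\in C\cap\mathbb Z^n$ with
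$$y_k\cdot z_k\ge\sigma_{C_I}(y)+\varepsilon.$$
For each sufficiently short $v\in R$, (5) gives $y_k+v\in D$ for large $k$. Hence $v\cdot z_k\le\sigma_C(y_k+v)-y_k\cdot z_k$ is bounded above. It follows that $Pz_k$ is bounded. Since $P\mathbb Z^n$ is discrete, we may assume that all $z_k$ lie in one slice $S=C\cap(z+R^\perp)$ with $z\in\mathbb Z^n$.

By hypothesis $S$ meets $\operatorname{int}C$, so $S\cap\operatorname{int}C$ is dense in $S$. Corollary 3.3 gives $\sigma_S(y)\le\sigma_{C_I}(y)$. By the formula for the support function of an intersection [16, Corollary 16.4.1], there is $v\in R$ with $y+v\in D$ and
$$\sigma_S(y)=\sigma_C(y+v)-v\cdot z.$$
For $0<\lambda<1$ we have
$$y_k\cdot z_k\le\sigma_C(y_k+\lambda v)-\lambda v\cdot z.$$
Let $k\to\infty$ and then $\lambda\to1$. By (5) and the continuity of $\sigma_C$ on $D$, we get $\limsup y_k\cdot z_k\le\sigma_S(y)\le\sigma_{C_I}(y)$, a contradiction. ∎

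We can now answer the first question.

**Theorem 3.7.** *Let $K$ be a proper cone.*

*(a) If (I) holds, then for every $C\in\mathcal A(K)$ one has $(C+a)_I\in\mathcal A(K)$ for almost every $a$. If (I) fails, then $(K+a)_I\notin\mathcal A(K)$ for all $a$ in some ball.*

*(b) One has $C_I\in\mathcal A(K)$ for every $C\in\mathcal A(K)$ if and only if (I) and (II) hold.*

*Proof.* By Theorem 2.1, everything reduces to the continuity of support functions on $D$.

*Sufficiency in (a).* Let $R\neq\{0\}$ be a rational subspace with orthogonal projection $P$. The convex set $PC$ has interior $P(\operatorname{int}C)$ in $R$, and its boundary is a null set in $R$. So for almost every $a$, no point $P(z-a)$ with $z\in\mathbb Z^n$ lies on that boundary. There are only countably many rational subspaces. Hence, for almost every $a$, Lemma 3.6 applies to $C+a$ at every $y\in D$.

*Sufficiency in (b).* If $R(y)\cap D\neq\{0\}$, then $D$ is conical at $y$, and $\sigma_{C_I}$ is continuous there. If $R(y)\cap D=\{0\}$, the separation theorem shows that $R(y)^\perp$ meets $\operatorname{int}K$. Then every translate of $R(y)^\perp$ meets $\operatorname{int}C$, and Lemma 3.6 applies.

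*Necessity of (I).* Suppose (I) fails at $y$, and put $R=R(y)$. There are $y_k\to y$ in $D$ and an integer vector $w\in R$ with $w\notin L(y_k)$. After passing to a subsequence and possibly replacing $w$ by $-w$, we have $y_k+t_kw\notin D$ with $t_k\downarrow0$. Hence there are $x_k\in K$ with
$$0\le-y_k\cdot x_k<t_k\,w\cdot x_k\le t_k|w|\,|Px_k|.$$
Scale $x_k$ so that $|Px_k|=\rho$, where $\rho>0$ is less than half the length of a shortest nonzero vector of $P\mathbb Z^n$. Then $y_k\cdot x_k\to0$. We may assume $Px_k\to\xi$, and then $-\xi$ has distance $\rho$ from $P\mathbb Z^n$.

Let $\eta>0$ and $a=-\xi-3\eta e+b$ with $|b|\le\eta$, so that $|a+\xi|\le4\eta|e|$. By (4), every integer point $z$ of $K+a$ satisfies $-y\cdot(z-a)\ge\gamma(\rho-4\eta|e|)$. Therefore
$$\sigma_{(K+a)_I}(y)\le-y\cdot\xi-\gamma\rho+4\eta|e|(|y|+\gamma).$$
On the other hand, the points $p_k=x_k-Px_k\in R^\perp$ satisfy
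$$p_k-\eta e-a=x_k+2\eta e+(\xi-Px_k)-b\in K$$
for large $k$. Lemma 3.2 thus gives integer points $z_k\in K+a$ with $y_k\cdot z_k\ge y_k\cdot p_k-\eta$, whence
$$\liminf\sigma_{(K+a)_I}(y_k)\ge-y\cdot\xi-\eta.$$
For small $\eta$ the two estimates show a discontinuity at $y$, for every $|b|\le\eta$. This completes (a) and shows that (I) is necessary in (b).

*Necessity of (II).* Assume that (I) holds and that (II) fails at $y$. Put $R=R(y)$ and choose $0\ne v\in R\cap D$. We construct a set $C\in\mathcal A(K)$ whose integer points orthogonal to $v$ create a discontinuity.

Since $D$ is not conical at $y$, there are $y_k\to y$ in $D$ with $2y_k-y\notin D$. Let $s_k$ be the projection of $2y_k-y$ onto $D$, and put $x_k=2y_k-y-s_k$. Then $0\neq x_k\in K$, $s_k\cdot x_k=0$ and $s_k\to y$. By (I) and (3) we have $x_k\in R^\perp$ for large $k$. Also $(2y_k-y)\cdot x_k>0$, so after scaling $x_k$ we may assume
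$$y\cdot x_k=-4,\qquad y_k\cdot x_k>-2.$$
In particular $|x_k|\to\infty$.

Choose $z_k=x_k+b_k\in\mathbb Z^n\cap R^\perp$ with $|b_k|\le\mu$ for a constant $\mu$. Along a subsequence, $b_k\to b$ and $x_k/|x_k|\to d$, where $b,d\in R^\perp$ and $d\in K$. With $\beta=y\cdot b$ we may assume
$$y\cdot z_k\le\beta-3\ \text{ for all }k,\qquad\liminf y_k\cdot z_k\ge\beta-2.\tag{6}$$
Define
$$p_j=b+jd+\frac ej,\qquad C=\operatorname{cl}\big(\operatorname{conv}\{z_k,p_j\mid k,j\ge1\}+K\big).$$
Then $C\subseteq\mu B+K$, so $C\in\mathcal H(K)$. For fixed $j$, all but finitely many of the points $z_k$ and $p_i$ lie in $p_j+K+(2|e|/j)B$. Hence $\tau_C(r)\le2|e|/j$ for large $r$, and $C\in\mathcal A(K)$.

We have $v\cdot x\le0$ on $C$. We claim that
$$y\cdot x\le\beta-3\qquad\text{for }x\in C\text{ with }v\cdot x=0.\tag{7}$$
For $t>0$ put $y'=y+tu+9v/(t|v|)\in D$. By (1) and (6),
$$y'\cdot z_k\le\beta-3+t|u|\mu,\qquad y'\cdot p_j\le\beta+t|u|\mu-tj-\frac9{tj}\le\beta-3+t|u|\mu.$$
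So $y'\cdot x\le\beta-3+t|u|\mu$ on $C$. Letting $t\to0$ proves (7).

Now consider the integer points $z\in C$ with $y\cdot z>\beta-3$. By (4) and $C\subseteq\mu B+K$, their projections $Pz$ are bounded. Thus $v\cdot z$ takes only finitely many values on them, and by (7) all these values are negative. As $y\cdot z$ is bounded above on $C$, it follows that $\sigma_{C_I}(y+Tv)\le\beta-3$ for large $T$. But $v\cdot z_k=0$, so (6) gives $\liminf\sigma_{C_I}(y_k+Tv)\ge\beta-2$. Hence $C_I\notin\mathcal A(K)$. ∎

Only for polyhedral cones is the position relative to the lattice irrelevant.

**Corollary 3.8.** *$K$ is polyhedral if and only if, for every rotation $A$, the class $\mathcal A(AK)$ is closed under taking integer hulls.*

*Proof.* Polyhedral cones satisfy (I) and (II). If $K$ is not polyhedral, there are distinct unit generators $y_k$ of extreme rays of $D$ that converge to a vector $y$ different from all of them. Rotate so that $\mathbb Ry$ is rational. Then $y\in R(y)$ but $y\notin L(y_k)$, so (I) fails. ∎

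Call $K$ *totally irrational* if $R(y)=\{0\}$ for all $y\in\operatorname{bd}D$. Such cones satisfy (I) and (II). For smooth cones there are no other possibilities.

**Corollary 3.9.** *Let $n\ge3$, and suppose that every nonzero point of $\operatorname{bd}D$ lies on an extreme ray. If $\operatorname{bd}D\cap\mathbb Z^n=\{0\}$, then $C_I\in\mathcal A(K)$ for all $C\in\mathcal A(K)$. If $0\ne w\in\operatorname{bd}D\cap\mathbb Z^n$, then $C_I\notin\mathcal A(K)$ for every $C\in\mathcal H(K)$ with $\sigma_C(w)\notin\mathbb Z$.*

*Proof.* In the first case $K$ is totally irrational. In the second, since $n\geq3$ and there are only countably many rational rays, we can choose $y_k\to w$ on irrational boundary rays. Corollary 3.3 gives
$$\liminf\sigma_{C_I}(y_k)=\liminf\sigma_C(y_k)\ge\sigma_C(w)>\lfloor\sigma_C(w)\rfloor\ge\sigma_{C_I}(w).\qquad∎$$

For the set $C^1$ of Section 1, take $w=(1,0,-1)$, for which $\sigma_{C^1}(w)=-\frac12$. For $C^2$, the boundary of the polar cone lies on $y_3^2=3y_1^2+3y_2^2$. Descent modulo $3$ shows that this equation has no nonzero integer solution.

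**Example 3.10.** Condition (I) does not imply (II). Let $K=\mathbb R_+\times0^+C^2\subseteq\mathbb R^4$. The subspaces $R(y)$ are the products of those of the two factors, so (I) holds. Let $y=(-1,y')$, where $y'\neq0$ is a boundary point of $(0^+C^2)^\circ$. Then $D$ is not conical at $y$, although $(-1,0,0,0)\in R(y)\cap D$. Thus the property in Theorem 3.7(b) holds for both factors but fails for their product.

## 4 The truncation error of integer hulls

To obtain rates, we replace the subspaces $L(y)$ by the sets
$$W(H,\delta)=\bigcup\big\{Q(y)\mid y\in\operatorname{int}D,\ |y|\le H,\ \operatorname{dist}(y,\operatorname{bd}D)\le\delta\big\}.$$
The proof of the next lemma is the covering argument of Ewald, Larman and Rogers [6], adapted to cones. The idea of combining Macbeath regions with the flatness theorem was used by Bárány and Larman [1] for the integer hull of a ball.

**Lemma 4.1.** *$W(H,\delta)$ is contained in a Borel set of volume at most $cH^{n-1}\delta$, where $c$ depends only on $K$.*

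*Proof.* Write $y\preceq y'$ for $y'-y\in D$, so that $Q(y)=\{w\mid-y\preceq w\preceq y\}$. Among the points $y$ in the definition of $W(H,\delta)$, choose a maximal family $(y_i)$ for which the sets $y_i+\frac12Q(y_i)$ are pairwise disjoint. These sets have interior points, so the family is countable.

For any admissible $y$, the set $y+\frac12Q(y)$ meets one of them. This gives $\frac12y\preceq\frac32y_i$ and hence $Q(y)\subseteq3Q(y_i)$. Therefore $W(H,\delta)\subseteq\bigcup_i3Q(y_i)$.

A point $s\in y_i+\frac12Q(y_i)$ satisfies $0\preceq s\preceq\frac32y_i$. Thus $|s|\le\frac32|e|H$ by (1). Moreover $s\notin D+2\delta u$, since otherwise $y_i+\frac43\delta B\subseteq D$. Each line parallel to $u$ meets $D\setminus(D+2\delta u)$ in a segment of length $2\delta|u|$. So the disjoint sets have total volume $O(H^{n-1}\delta)$. The total volume of the sets $3Q(y_i)$ is $6^n$ times as large. ∎

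**Corollary 4.2.** *For almost every $A\in GL_n(\mathbb R)$, the cone $AK$ is totally irrational. In particular, $\mathcal A(AK)$ is closed under taking integer hulls.*

*Proof.* Let $y\in\operatorname{bd}D$ with $|y|<H$, and let $\delta>0$. For small $t>0$ we have $Q(y)\subseteq Q(y+tu)\subseteq W(H,\delta)$. Since $tQ(y)=Q(ty)$, Lemma 4.1 shows that $\bigcup_{y\in\operatorname{bd}D}L(y)$ is a null set. For almost every $A$ it is avoided by $A^{\mathsf T}\mathbb Z^n\setminus\{0\}$. This is the assertion, because $(AK)^\circ=A^{-\mathsf T}D$. ∎

The next two propositions bound the truncation error from above and from below.

**Proposition 4.3.** *There is $c=c(K)\geq1$ with the following property. If $0<\varepsilon\le r$ and $W(c/\varepsilon,c/r)$ contains no nonzero integer vector, then*
$$\tau_{C_I}(cr)\le\tau_C(r)+\varepsilon$$
*for every $C\in\mathcal H(K)$ with $\tau_C(r)\le r$.*

*Proof.* Take $c=\max\{3,\ 1+2|u|,\ \omega(n+1)|e|\}$. For a unit vector $d\in K$ put
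$$h=rd+\varepsilon e/|e|,\qquad V=K\cap(h-K).$$
We first show that every translate of $V$ contains an integer point.

Note that $V=\frac12h+\frac12\big((K-h)\cap(h-K)\big)$. If some translate contains no integer point, Theorem 2.2 therefore gives $0\ne w\in\mathbb Z^n$ with $w\cdot x\le\omega$ on $(K-h)\cap(h-K)$. The convex body $G=\{y\in D\mid h\cdot y\ge-1\}$ has polar $K-h$. Hence $w\in\omega\operatorname{conv}(G\cup-G)$.

Let $g$ be the centroid of $G$. Minkowski's inclusion $g-G\subseteq n(G-g)$ gives $(n+1)g-G\subseteq D$, and so $G\subseteq Q((n+1)g)$. Consequently $w\in Q(\omega(n+1)g)$. From $-h\cdot g\le1$ and (1) we obtain $|g|\le|e|/\varepsilon$ and $-d\cdot g\le1/r$. The hyperplane $d^\perp$ misses $\operatorname{int}D$, so $\operatorname{dist}(g,\operatorname{bd}D)\le1/r$. Thus $w\in W(c/\varepsilon,c/r)$, contrary to the hypothesis.

Now let $z\in C\cap\mathbb Z^n$ with $|z|>cr$. Write $z=p+x+b$ with $p\in C\cap rB$, $x\in K$ and $|b|\le\tau_C(r)$. Then $|x|\ge r$. Take $d=x/|x|$ and choose an integer point $z'\in p+V\subseteq C$. By (1), points of $V$ have norm at most $-u\cdot h\le2|u|r$, so $|z'|\le cr$. Moreover,
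$$z-z'=(x-rd)+(p+h-z')+b-\varepsilon e/|e|\in K+(\tau_C(r)+\varepsilon)B.$$
Hence all integer points of $C$ lie in the closed convex set $(C_I)_{cr}+(\tau_C(r)+\varepsilon)B$, and so does $C_I$. ∎

**Proposition 4.4.** *Let $w_k\in\mathbb Z^n$, $y_k\in D$ and $r_k\to\infty$ satisfy $R(y_k)=\{0\}$, $|y_k|\to\infty$ and $r_k|w_k-y_k|\to0$. Then, for every $C\in\mathcal H(K)$ and almost every $a$,*
$$\limsup_{k\to\infty}\ |y_k|\,\tau_{(C+a)_I}(r_k)\ge\tfrac15.$$

*Proof.* Put $C'=C+a$ and $\theta_k=\operatorname{dist}(\sigma_{C'}(y_k),\mathbb Z)$, and let $c_0$ be the constant in (2) for $C'$. Every $z\in C'\cap\mathbb Z^n$ satisfies
$$\theta_k\le|\sigma_{C'}(y_k)-w_k\cdot z|\le\sigma_{C'}(y_k)-y_k\cdot z+|w_k-y_k|(c_0-u\cdot z).$$
The last expression is affine in $z$, so it is at least $\theta_k$ on all of $C'_I$. Restricting to $r_kB$ gives
$$\sigma_{(C'_I)_{r_k}}(y_k)\le\sigma_{C'}(y_k)-\theta_k+o(1).$$
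By Corollary 3.3, $\sigma_{C'}(y_k)=\sigma_{C'_I}(y_k)$. Therefore $|y_k|\tau_{C'_I}(r_k)\ge\theta_k-o(1)$.

It remains to show that $\limsup\theta_k\ge\frac15$ for almost every $a$. Otherwise there are $k_0$ and a bounded set $Z$ of positive measure such that
$$\cos\big(2\pi(\sigma_C(y_k)+a\cdot y_k)\big)\ge\cos(2\pi/5)>0\qquad(a\in Z,\ k\ge k_0).$$
Integrating over $Z$ contradicts the Riemann–Lebesgue lemma. ∎

We can now answer the second question for cones in generic position.

**Theorem 4.5.** *Let $K\subseteq\mathbb R^n$ be any proper cone, let $\psi\colon[1,\infty)\to(0,1]$ be nonincreasing, and put*
$$J=\int_1^\infty\frac{dr}{r^2\,\psi(r)^{n-1}}.$$
*The following holds for almost every $A\in GL_n(\mathbb R)$.*

*(a) If $J<\infty$, there is $c\geq 1$ such that every $C\in\mathcal H(AK)$ satisfies $\tau_{C_I}(r)\le\tau_C(r/c)+o(\psi(r))$. In particular, $\tau_{C_I}(r)=o(\psi(r))$ for every $C\in\mathcal M(AK)$.*

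*(b) If $J=\infty$, then for every $C\in\mathcal H(AK)$ and almost every $a$,*
$$\limsup_{r\to\infty}\frac{\tau_{(C+a)_I}(r)}{\psi(r)}=\infty.$$

*Proof.* (a) Since $J<\infty$, the series $\sum_j2^{-j}\psi(2^j)^{1-n}$ converges. For each $m\in\mathbb N$, Lemma 4.1 therefore covers the sets
$$W_{m,j}=W\big(m/\psi(2^{j+1}),\,m2^{-j}\big),\qquad j\geq0,$$
by Borel sets of summable volume. By Theorem 2.3, for almost every $A$ their union contains only finitely many points of $A^{\mathsf T}\mathbb Z^n$. The points covered infinitely often form a null set, which almost every $A^{\mathsf T}\mathbb Z^n\setminus\{0\}$ avoids. For $2^j\le r\le2^{j+1}$ we have $W(m/\psi(r),m/r)\subseteq W_{m,j}$. So for almost every $A$ and every $m$,
$$A^{\mathsf T}\mathbb Z^n\cap W\big(m/\psi(r),m/r\big)\subseteq\{0\}\qquad\text{for all large }r.$$

Let $W_A$ denote the sets $W$ formed for the cone $AK$, and let $c=c(AK)$ be the constant of Proposition 4.3. Then $A^{\mathsf T}W_A(H,\delta)\subseteq W(\|A\|H,\|A\|\delta)$. Hence, for every $l\in\mathbb N$ and all large $r$, the set $W_A(cl/\psi(r),c^2/r)$ contains no nonzero integer vector. Apply Proposition 4.3 with radius $r/c$ and $\varepsilon=\psi(r)/l$. Since $l$ is arbitrary, (a) follows.

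(b) For $m\in\mathbb N$ put
$$E_m=\Big\{y+\frac u{mr}\ \Big|\ r\ge m,\ y\in\operatorname{bd}D,\ |y|\le\frac1{m\psi(r)}\Big\}.$$
Every line parallel to $u$ meets $\operatorname{bd}D$ exactly once. By homogeneity, the projection of $\operatorname{bd}D\cap HB$ onto $u^\perp$ has $(n-1)$-volume $\kappa H^{n-1}$ for some $\kappa>0$. Fubini's theorem gives
$$\operatorname{vol}E_m=\frac{\kappa|u|}{m^n}\int_m^\infty\frac{dr}{r^2\psi(r)^{n-1}}=\infty.$$
By Theorem 2.3 and Corollary 4.2, for almost every $A$ the cone $AK$ is totally irrational and each $E_m$ contains infinitely many points of $A^{\mathsf T}\mathbb Z^n$.

Choose such a point $A^{\mathsf T}w_m=y_m+u/(mr_m)$ with $|y_m|\ge m$, and put $y_m'=A^{-\mathsf T}y_m\in\operatorname{bd}(AK)^\circ$. Then
$$r_m\to\infty,\qquad|y_m'|\to\infty,\qquad r_m|w_m-y_m'|\to0,\qquad|y_m'|\,\psi(r_m)\to0.$$
Proposition 4.4, applied to the cone $AK$, gives the claim. ∎

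For example, for almost every affine image of an M-decomposable set with proper recession cone, the truncation error of the integer hull is
$$o\big((r^{-1}\log^sr)^{1/(n-1)}\big)\ \text{ for every }s>1,\qquad\text{but is not }O\big((r^{-1}\log r)^{1/(n-1)}\big).$$
The rate is the same for simplicial, second-order and semidefinite cones.

Special positions can do much better, as the set $C^2$ shows. For second-order cones they can be identified completely.

**Theorem 4.6.** *Let $n\ge3$, let $q$ be a quadratic form of signature $(1,n-1)$, and let $D$ be one of the two convex halves of $\{q\ge0\}$. Put $K=D^\circ$ and let $C\in\mathcal M(K)$.*

*(a) If $q$ has a nontrivial integer zero, then $(C+a)_I\notin\mathcal A(K)$ for almost every $a$.*

*(b) If $q$ has no such zero and is proportional to a rational form, then $\tau_{(C+a)_I}(r)=O(1/r)$ for every $a$. This case occurs only for $n\le4$.*

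*(c) In the remaining case $(C+a)_I\in\mathcal A(K)$ for every $a$, but $\limsup_{r\to\infty}r\,\tau_{(C+a)_I}(r)=\infty$ for almost every $a$.*

*Proof.* Part (a) and the first assertion of (c) follow from Corollary 3.9. The restriction $n\le4$ comes from Theorem 2.4.

For (b), let $y\in\operatorname{int}D$. Choose linear coordinates $(t,s)\in\mathbb R\times\mathbb R^{n-1}$ in which $q=t^2-|s|^2$, $D=\{t\ge|s|\}$ and $y=(t_0,0)$. A vector $w=(t,s)\in Q(y)$ satisfies $|t|+|s|\le t_0$, so $|q(w)|\le q(y)$. Since $q$ vanishes on $\operatorname{bd}D$, we also have $q(y)\le c_1|y|\operatorname{dist}(y,\operatorname{bd}D)$ with $c_1$ depending only on $q$. Hence $|q|\le c_1H\delta$ on $W(H,\delta)$. By hypothesis $|q|$ is bounded away from zero on $\mathbb Z^n\setminus\{0\}$. So Proposition 4.3 applies with $\varepsilon=c_2/r$, for a suitable constant $c_2$ and all large $r$.

For (c), Theorem 2.4 gives integer vectors $w_k$ with $0\ne q(w_k)\to0$, and necessarily $|w_k|\to\infty$. Fix coordinates as above and, changing signs if needed, write $w_k=(t_k,s_k)$ with $t_k\ge0$. The points $y_k=(|s_k|,s_k)\in\operatorname{bd}D$ satisfy $|w_k-y_k|=O(|q(w_k)|/|w_k|)$. Thus $|y_k|\to\infty$ and
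$$0<\lambda_k:=|y_k|\,|w_k-y_k|\to0.$$
Since $K$ is totally irrational, Proposition 4.4 applies with $r_k=|y_k|/\sqrt{\lambda_k}$. The claim follows from $r_k/|y_k|\to\infty$. ∎

**Remark 4.7.** The rate $1/r$ cannot be improved. Suppose $q$ has no nontrivial integer zero, and let $C=K+a$ with $a\notin\mathbb Z^n$. The integer vectors with $q<0$ generate $\mathbb Z^n$, so one of them, say $w$, has $\theta=\operatorname{dist}(w\cdot a,\mathbb Z)>0$. Choose $0\ne y\in\operatorname{bd}D$ orthogonal to $w$ with respect to $q$. Expanding $q$ shows that, for a large constant $c$ and all small $t>0$, we have $y+ct^2u\pm tw\in D$. By (3),
$$t\theta\le-(y+ct^2u)\cdot(z-a)$$
for all integer points $z\in C$, and hence for all $z\in C_I$. On $C_I\cap rB$, $r\geq1$, this gives $y\cdot z\le y\cdot a-t\theta+c't^2r$ with a constant $c'>0$. Corollary 3.3 gives $\sigma_{C_I}(y)=y\cdot a$. Taking $t=\theta/(2c'r)$ yields
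$$|y|\,\tau_{C_I}(r)\ge\frac{\theta^2}{4c'r}\qquad\text{for large }r.$$
Together with Theorem 4.6(b), this proves the claim about $C^2$ in Section 1.

## 5 Conclusion

For a proper recession cone that is not rational polyhedral, the integer hull of a generic translate is never M-decomposable. Approximate M-decomposability, in contrast, passes to integer hulls exactly under conditions (I) and (II), and these hold for almost every linear image of any proper cone. The generic truncation error is governed by an integral test that depends only on the dimension. For second-order cones, both the decomposability and the optimal rate are decided by the arithmetic of the defining quadratic form. Our proofs use that the cone is pointed and solid, and we have not treated other recession cones.
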